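\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Performance of Oblivious Regularization for Low Rank Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axiotis and Yasuda showed that $\ell_1$ regularization matches greedy feature selection on worst-case inputs, provided that the regularizer is updated after every selection. We ask what is lost when a single convex regularizer, of any form, must be chosen in advance. For rank constraints, we determine the answer up to constant factors. Consider a convex loss on $d\times d$ matrices whose ratio of rank one smoothness to restricted strong convexity is $\kappa$. We give a random convex regularizer, with two scale parameters, whose minimizer is as good as the best rank $k$ matrix and has rank $O((\kappa k)^{2/3}d^{1/3})$. The nuclear norm can require rank $d$ even when $\kappa=k=1$. We then show that every oblivious convex regularizer needs rank $\Omega((\kappa k)^{2/3}d^{1/3})$, even to obtain half of the optimal improvement, and even if its strength is tuned in hindsight.

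We also give a tight bound without strong convexity. For $L$-smooth losses and additive error $\varepsilon$ over a nuclear norm ball of radius $b$, the optimal rank is $\Theta((Lb^2/\varepsilon)^{2/3}d^{1/3})$.
\end{abstract}

\section{Introduction}

Replacing a large parameter matrix by one of low rank is a standard way to make a model cheaper to store and evaluate. It is the counterpart of feature selection in which any linear combination of the inputs may be selected as a feature. We study the following form of this task. Given a convex function $l:\R^{d\times d}\to\R$ and a parameter $k$, find a matrix $\tilde X$ of small rank with
\begin{equation}\label{eq:goal}
 l(0)-l(\tilde X)\geq\gamma\,\bigl(l(0)-\OPT_k\bigr),\qquad \OPT_k:=\min_{\rank X\leq k}l(X).
\end{equation}
The case $\gamma=1$ asks for no error at all.

There are two main approaches. Greedy algorithms add one rank one term at a time. Regularization solves a single convex problem
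\begin{equation}\label{eq:reg}
 \min_{X\in\R^{d\times d}} l(X)+\lambda\Psi(X),
\end{equation}
usually with $\Psi$ equal to the nuclear norm $\|\cdot\|_*$, and relies on the minimizer having low rank. In this paper, a \emph{regularizer} is any closed proper convex function $\Psi:\R^{d\times d}\to\R\cup\{\infty\}$. Its \emph{path} is the set of minimizers of \eqref{eq:reg} over all $\lambda>0$.

\subsection{Related work: prior guarantees for regularization}

Guarantees for the nuclear norm mostly concern the recovery of a planted low rank matrix \cite{RFP10,NW11}. Recent work has found sharp restricted isometry conditions for this problem \cite{MZ26,Zha26} and has weakened the upper isometry assumption \cite{McR26}. Greedy algorithms need no planted solution. For $L$-smooth losses, they reach additive error $\varepsilon$ over a nuclear norm ball of radius $b$ with rank $O(Lb^2/\varepsilon)$ \cite{JS10,SGS11}. With restricted condition number $\kappa$, they reach $\OPT_k+\varepsilon$ with rank $O(\kappa k\log\frac{l(0)-\OPT_k}{\varepsilon})$ \cite{AS21}. Neither bound depends on $d$.

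For group sparse vectors, Axiotis and Yasuda \cite{AY23} connected the two approaches. They proved that the Sequential LASSO makes the same choices as Orthogonal Matching Pursuit, and so inherits guarantees that need smoothness along only one feature at a time. Their algorithm is adaptive: after each solve, it removes the penalty from the feature just found. They leave open both the one-shot LASSO and an extension to the nuclear norm.

These two extensions cannot hold together. For $l(X)=\frac12\|X-I\|_F^2$, the nuclear norm path is $\max(1-\lambda,0)I$, which jumps from rank $0$ to rank $d$. Every rotation invariant regularizer returns multiples of $I$ on this input. However, a regularizer need not be invariant, and it may be random. This suggests a question about regularization as a method, which to our knowledge has not been considered.

\begin{Question}\label{q:one}
Is there any convex regularizer, chosen in advance and possibly at random, whose path matches the guarantees of greedy algorithms on every input?
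\end{Question}

\begin{Question}\label{q:two}
If not, what is the smallest rank that such a regularizer can guarantee, and which regularizer attains it?
\end{Question}

\subsection{Our results}

We answer Question \ref{q:one} in the negative and resolve Question \ref{q:two} up to constant factors.

A \emph{rotation} of $l$ is a function $X\mapsto l(O_1^\top XO_2)$ with $O_1,O_2$ orthogonal. A rule for drawing a regularizer is \emph{oblivious} if it uses the same distribution for $l$ and for all rotations of $l$. It may therefore use scalars such as $k$, $\OPT_k$ and the smoothness of $l$, but it does not know which directions matter.

Our regularizer is given in Algorithm \ref{alg:anchor}. Here and below, $M$ is a symmetric $2d\times2d$ matrix with upper right $d\times d$ block $M_{12}$. A minimum over the empty set is $\infty$.

\begin{algorithm}[h]
\caption{Anchored regularization.}\label{alg:anchor}
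\begin{algorithmic}[1]
\Function{Anchored}{objective $l$, smoothness $L$, scales $B\geq b$, width $r$}
\State Let $\nu:=Lb/r$ and $\sigma:=Lb^{3/2}/r^2$
\State Draw $G$ uniformly from $\{\pm\sigma\}^{2d\times r}$
\State Define, with $Y$ ranging over $\R^{2d\times r}$,
\[
 \Psi(X):=\min_{M,Y}\bigl\{\nu\|Y\|_F^2-2\ip GY:\ M\succeq YY^\top,\ \tr M\leq2B,\ M_{12}=X\bigr\}
\]
\State \Return any minimizer of $l+\Psi$
\EndFunction
\end{algorithmic}
\end{algorithm}

The pairs $(M,Y)$ with $M\succeq YY^\top$ and $\tr M\leq2B$ form a compact convex set. Hence $\Psi$ is closed and convex, and it can be evaluated by a semidefinite program. Its domain is the nuclear norm ball of radius $B$.

Our first guarantee assumes only smoothness along rank one directions (Definition \ref{def:rsc}). The regularizer depends on nothing but $L,b,\varepsilon$ and $d$.

\begin{Theorem}[Additive error]\label{thm:additive}
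Let $l$ be convex and $L$-smooth at rank $1$. Let $b,\varepsilon>0$ satisfy $R:=Lb^2/\varepsilon\geq1$. Run Algorithm \ref{alg:anchor} with $B=b$ and $r=\lceil(36R^2d)^{1/3}\rceil$. With probability at least $9/10$, every minimizer $X$ of $l+\Psi$ satisfies
\[
 l(X)\leq\min_{\|X'\|_*\leq b}l(X')+\varepsilon,\qquad \rank X=O(R^{2/3}d^{1/3}).
\]
\end{Theorem}

Restricted strong convexity removes the error entirely. The two scales now have to be tuned, as $\lambda$ is for the LASSO.

\begin{Theorem}[No error]\label{thm:exact}
Let $l$ be convex, $L$-smooth at rank $1$, and $\mu$-strongly convex at rank $s$, where $\kappa:=L/\mu$ and $100\kappa k\leq s\leq d$. Let $r=\lceil(100\kappa k)^{2/3}d^{1/3}\rceil$. There are scales $B\geq b\geq0$, the same for all rotations of $l$, for which the following holds. With probability at least $9/10$, every minimizer $X$ in Algorithm \ref{alg:anchor} satisfies
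\[
 l(X)\leq\OPT_k,\qquad\rank X=O\bigl((\kappa k)^{2/3}d^{1/3}\bigr).
\]
\end{Theorem}

Both theorems are proved in Section \ref{sec:upper}. The factor $d^{1/3}$ is necessary already for ordinary low rank approximation. A \emph{random partial isometry of rank $m$} is a matrix $UV^\top$, where $U,V$ are independent uniformly random $d\times m$ matrices with orthonormal columns.

\begin{Theorem}[Lower bound for low rank approximation]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $1\leq k\leq cd$ there is an integer $m=\Theta(k^{2/3}d^{1/3})$ such that, if $P$ is a random partial isometry of rank $m$ and $l(X)=\frac12\|X-P\|_F^2$, then for each fixed regularizer the following holds with probability at least $1-e^{-m}$. Every point of the path that satisfies \eqref{eq:goal} with $\gamma=1/2$ has rank at least $m$.

Moreover, the rank in Theorem \ref{thm:additive} is optimal among oblivious regularizers, up to a constant factor, whenever $4\leq R\leq cd$.
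\end{Theorem}

A second construction gives the matching dependence on $\kappa$.

\begin{Theorem}[Lower bound for every condition number]\label{thm:lower-kappa}
There is an absolute constant $c>0$ with the following property. For $\kappa,k\geq1$ with $\kappa k\leq cd$, there is a quadratic $l_0$ with Hessian eigenvalues in $[1/\kappa,1]$ such that, if $l$ is a uniformly random rotation of $l_0$, then for each fixed regularizer the following holds with probability at least $3/4$. Every point of the path that satisfies \eqref{eq:goal} with $\gamma=1/2$ has rank $\Omega((\kappa k)^{2/3}d^{1/3})$.
\end{Theorem}

These are proved in Section \ref{sec:lower}. In each theorem, all inputs are rotations of one function. By averaging, every oblivious random regularizer therefore fails with the stated probability on some fixed input. By a union bound, Theorem \ref{thm:lower} also rules out computing the paths of $e^{m/2}$ regularizers and keeping the best point.

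The lower bounds concern the regularized solutions themselves. They do not apply to algorithms that truncate or refit those solutions afterwards.

\subsubsection{Techniques}

We first sketch the upper bound. At an optimum, $M$ is the sum of $YY^\top$ and a matrix supported on the kernel of a dual matrix $Z\succeq0$. The rank is thus at most $r+q$, where $q=\dim\ker Z$. Since $Z$ depends on $G$ through an arbitrary loss, we do not study its spectrum directly. We instead add one fresh column $g$ to $G$ and examine the new column $y$ of $Y$.

The projection of $g$ onto $\ker Z$ has length about $\sigma\sqrt q$. Moving $y$ in this direction yields a linear gain, while rank one smoothness bounds the cost by $O(L\|y\|^4)$. Ignoring $\nu$, this forces $\|y\|^3\gtrsim\sigma\sqrt q/L$. On the other hand, the columns are exchangeable and share a budget of $O(b)$, so typically $\|y\|^2\lesssim b/r$. The perturbation changes the objective by about $\sigma\sqrt{drb}$. Setting this equal to $\varepsilon$ gives $q\lesssim R^2d/r^2$, and $r+q$ is smallest when $r^3\approx R^2d$. The term $\nu\|Y\|_F^2$ lets us exclude a few directions from the budget, which we need when the rank $k$ optimum has a large norm.

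This argument draws on two earlier ideas. Adding one random element and then using exchangeability is the pattern of the sampling lemma of G\"artner and Welzl \cite{GW01}. Carmon and Duchi \cite{CD19} use a random linear term to avoid the degenerate case of a cubic regularized quadratic in a single vector variable.

The lower bound adapts Milman's proof of Dvoretzky's theorem \cite{Mil71}. Convexity makes the solution $X$ a $1$-Lipschitz function of $P=UV^\top$. Replacing $(U,V)$ by $(UO,VO)$ does not change $P$, so $U^\top XV$ has a scalar matrix as its mean. For a good solution, the scalar is $\Omega(k/m)$. After the singular values of $X$ are clipped, concentration bounds the fluctuations by $O(\sqrt{m/d})$ in operator norm. The matrix is therefore invertible when $m^3\ll k^2d$. A second Lipschitz estimate makes this hold along the entire path.

\subsubsection{Connections to factorized models}

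The analysis of attention in \cite{AY23}, following \cite{Hof17}, identifies a convex penalty with weight decay on a product parameterization. Algorithm \ref{alg:anchor} has a similar description. Write $M=FF^\top$, where $F$ has $r+2d$ columns of which the first $r$ form $Y$, and let $F_1,F_2$ be the top and bottom halves of $F$. For $b>0$, up to an additive constant, the algorithm solves
\[
 \min\ l(F_1F_2^\top)+\nu\|Y-G/\nu\|_F^2\qquad\text{subject to}\qquad\|F_1\|_F^2+\|F_2\|_F^2\leq2B.
\]
This is a wide two layer linear model with a norm budget, in which $r$ hidden units are pulled toward random anchors. The budget alone can give full rank global minimizers. With the anchors, their rank is as small as any oblivious convex regularizer can guarantee.

\subsection{Related work: rank bounds and random perturbations}

A semidefinite program with $N$ constraints that attains its optimum has an optimal solution of rank $O(\sqrt N)$ \cite{Bar95,Pat98}. Random linear perturbations give related results for factorized penalty formulations \cite{BBJN18}. These bounds depend on the number of linear measurements in the objective, and are vacuous for a strongly convex loss, where $N=d^2$. Random rank one perturbations have also been used to separate the top eigenvalue in semidefinite optimization \cite{dAEK14}. The convex envelope approach of \cite{LO16} adds a nonconvex penalty to the Frobenius loss, and so falls outside our lower bounds.

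\subsection{Open directions}

We do not know the optimal rank for deterministic regularizers, for which our lower bounds apply but our upper bounds do not. It would also be useful to know whether local search on the factorized objective, with only $O(r)$ hidden units, finds the minimizer efficiently. Finally, our constants are large, and we have not tested the regularizer empirically.

\section{Preliminaries}

Throughout, $l$ is convex and differentiable, and
\[
 D(X',X):=l(X')-l(X)-\ip{\nabla l(X)}{X'-X}.
\]
All constants in asymptotic notation are absolute. We use the semidefinite description of the nuclear norm \cite{RFP10}:
\begin{equation}\label{eq:nuclear}
 \|X\|_*=\min\{\tfrac12\tr M:M\succeq0,\ M_{12}=X\}.
\end{equation}

\subsection{Restricted strong convexity and smoothness}

\begin{Definition}\label{def:rsc}
The function $l$ is \emph{$L$-smooth at rank $1$} if $D(X+\Delta,X)\leq\frac L2\|\Delta\|_F^2$ for all $X$ and all $\Delta$ of rank at most $1$. It is \emph{$\mu$-strongly convex at rank $s$} if $D(X+\Delta,X)\geq\frac\mu2\|\Delta\|_F^2$ for all $X$ and all $\Delta$ of rank at most $s$.
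\end{Definition}

The next lemma is an instance of Maurey's sampling argument. See \cite{Oli16} for the version for quadratic forms and sparse vectors.

\begin{Lemma}\label{lem:maurey}
If $l$ is $L$-smooth at rank $1$, then $D(X+\Delta,X)\leq\frac L2\|\Delta\|_*^2$ for all $X,\Delta$. If $l$ is also $\mu$-strongly convex at rank $s$, then
\[
 D(X+\Delta,X)\geq\frac\mu2\|\Delta\|_F^2-\frac{2L}s\|\Delta\|_*^2.
\]
\end{Lemma}
\begin{proof}
By the singular value decomposition, $\Delta$ is the mean of a random rank one matrix $\Delta_1$ of norm $\|\Delta\|_*$. Jensen's inequality gives the first claim.

Let $\tilde\Delta$ be the average of $s$ independent copies $\Delta_j$. Pass from $X+\Delta$ to $X+\tilde\Delta$ by adding the increments $(\Delta_j-\Delta)/s$ one at a time. Each has mean zero and nuclear norm at most $2\|\Delta\|_*/s$. The first claim thus gives
\[
 \E D(X+\tilde\Delta,X)\leq D(X+\Delta,X)+2L\|\Delta\|_*^2/s.
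\]
Since $\rank\tilde\Delta\leq s$, the left side is at least $\frac\mu2\E\|\tilde\Delta\|_F^2\geq\frac\mu2\|\Delta\|_F^2$.
\end{proof}

\subsection{Concentration of measure}

\begin{Theorem}[{\cite[Theorem 5.17]{Mec19}}]\label{thm:conc}
There is an absolute constant $c_0>0$ such that the following holds. Let $n\geq3$, let $O_1,O_2$ be independent and uniform in $SO(n)$, and let $f(O_1,O_2)$ be $\Lambda$-Lipschitz in the Frobenius norm of the pair. Then
\[
 \Pr[|f-\E f|>t]\leq2\exp(-c_0nt^2/\Lambda^2).
\]
\end{Theorem}

In particular, $f$ has variance $O(\Lambda^2/n)$. Taking the first $m<n$ columns, the same bounds hold for Lipschitz functions of two independent uniformly random orthonormal $m$-frames in $n$-dimensional spaces.

\section{Guarantees for anchored regularization}\label{sec:upper}

Assume that $B\geq b>0$ and that $\eta:=\sqrt{d/r^3}\leq1$. We compare the problem solved by Algorithm \ref{alg:anchor} with the problem that has one more column and the same $\nu$ and $\sigma$. Let $g$ be an independent uniform vector in $\{\pm\sigma\}^{2d}$, and put $G_r=G$ and $G_{r+1}=[G,g]$. For $j\in\{r,r+1\}$, \emph{problem $j$} is
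\[
 v_j:=\min\bigl\{l(M_{12})+\nu\|Y\|_F^2-2\ip{G_j}Y:\ Y\in\R^{2d\times j},\ M\succeq YY^\top,\ \tr M\leq2B\bigr\}.
\]
The minimizers of $l+\Psi$ are exactly the blocks $M_{12}$ of the solutions of problem $r$. Since $j\leq2r$,
\begin{equation}\label{eq:G}
 \|G_j\|_F\leq\sigma\sqrt{4dr}=2\eta Lb^{3/2}.
\end{equation}

\subsection{The dual matrix}

In either problem, the optimal $Y$ is unique by strict convexity. The gradient $\nabla l(M_{12})$ is also the same for all solutions. Indeed, $l$ must be affine between any two optimal blocks $X,X'$. Thus $D(X',X)=0$, so $X'$ minimizes $D(\cdot,X)$, and the gradients agree.

Consider problem $r$. The trace constraint is strictly feasible, so it has a Lagrange multiplier $\lambda\geq0$. Fix one. Every solution $(M,Y)$ satisfies $\lambda(2B-\tr M)=0$ and minimizes the objective plus $\lambda\tr M$ subject only to $M\succeq YY^\top$. With $X=M_{12}$, define
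\[
 Z:=\lambda I+\frac12\begin{pmatrix}0&\nabla l(X)\\\nabla l(X)^\top&0\end{pmatrix},\qquad H:=Z+\nu I.
\]
These matrices do not depend on the choice of solution. Write $M=YY^\top+C$. First order optimality in the variables $C\succeq0$ and $Y$ gives
\begin{equation}\label{eq:kkt}
 Z\succeq0,\qquad ZC=0,\qquad HY=G.
\end{equation}
Hence every minimizer of $l+\Psi$ satisfies
\begin{equation}\label{eq:rank}
 \rank X\leq\rank M\leq r+\dim\ker Z.
\end{equation}

\begin{Lemma}[Value of a new column]\label{lem:sandwich}
Let $y$ be the last column of the optimal $Y$ in problem $r+1$. For every $x\in\R^{2d}$,
\[
 y^\top Hy-2\ip gy\ \leq\ v_{r+1}-v_r\ \leq\ x^\top Hx-2\ip gx+2L\|x\|^4.
\]
\end{Lemma}
\begin{proof}
Let $(M,Y)$ solve problem $r$, and put $\Phi(Y'):=\ip{Y'}{HY'}-2\ip G{Y'}$. By \eqref{eq:kkt}, $Y$ minimizes $\Phi$, and $\ip ZM=\ip Z{YY^\top}$.

For the lower bound, let $(M',[Y',y])$ solve problem $r+1$. Since $\lambda(\tr M'-\tr M)\leq0$, convexity gives
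\[
 l(M'_{12})-l(X)\geq\ip Z{M'-M}\geq\ip Z{Y'Y'^\top+yy^\top-YY^\top}.
\]
Adding the remaining terms of the two objectives yields
\[
 v_{r+1}-v_r\geq\Phi(Y')-\Phi(Y)+y^\top Hy-2\ip gy,
\]
and $\Phi(Y')\geq\Phi(Y)$.

For the upper bound, let $h:=\|x\|^2/(2B)$. If $h>1$, then \eqref{eq:G} gives $\|g\|\leq2Lb^{3/2}\leq L\|x\|^3$. The claimed bound is then nonnegative, and it holds because $v_{r+1}\leq v_r$.

If $h\leq1$, then $M':=(1-h)M+xx^\top$ and $[\sqrt{1-h}\,Y,x]$ are feasible for problem $r+1$. We have $\lambda(\tr M'-\tr M)=\lambda h(2B-\tr M)=0$. By \eqref{eq:nuclear}, $\|M'_{12}-X\|_*\leq hB+\|x\|^2/2=\|x\|^2$. Lemma \ref{lem:maurey} now gives $l(M'_{12})-l(X)\leq\ip Z{M'-M}+\frac L2\|x\|^4$, and so
\[
 v_{r+1}-v_r\leq\Phi(\sqrt{1-h}\,Y)-\Phi(Y)+x^\top Hx-2\ip gx+\tfrac L2\|x\|^4.
\]
Finally, by $HY=G$, $\|Y\|_F^2\leq2B$ and \eqref{eq:G},
\[
 \Phi(\sqrt{1-h}\,Y)-\Phi(Y)=(1-\sqrt{1-h})^2\ip GY\leq h^2\cdot2Lb^{3/2}\sqrt{2B}\leq L\|x\|^4.\qedhere
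\]
\end{proof}

\subsection{Rank of the minimizer}

\begin{Lemma}\label{lem:rank}
Let $\Pi$ be a fixed orthogonal projection on $\R^{2d}$ whose kernel has dimension at most $r$. Suppose that the optimal matrix $Y^+$ of problem $r+1$ satisfies $\E\|\Pi Y^+\|_F^2\leq10b$. Then with probability at least $19/20$, every minimizer of $l+\Psi$ has rank $O(r)$.
\end{Lemma}
\begin{proof}
Since $Y^+$ is unique, its columns are exchangeable. Thus $\alpha:=\E[\|\Pi y\|^2\mid G]$ has mean at most $10b/r$, and $\alpha\leq200b/r$ with probability at least $19/20$. Fix such a $G$. All further expectations are over $g$.

The function $\xi\mapsto\sigma^2\tr(H+\xi I)^{-2}$ is positive, continuous and decreasing on $[0,\infty)$. We can therefore choose $\xi>0$ with
\[
 \xi=12L\tau,\qquad\text{where }\tau:=\sigma^2\tr(H+\xi I)^{-2}.
\]
Take $x=(H+\xi I)^{-1}g$. For a uniform sign vector $z$ and a matrix $N\succeq0$,
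\[
 \E(z^\top Nz)^2=(\tr N)^2+2\sum_{i\neq j}N_{ij}^2\leq3(\tr N)^2.
\]
Hence $\E\|x\|^2=\tau$ and $\E\|x\|^4\leq3\tau^2$. Also,
\[
 x^\top Hx-2\ip gx=-g^\top(H+\xi I)^{-1}g-\xi\|x\|^2.
\]
Since $6L\tau^2=\xi\tau/2$, the upper bound of Lemma \ref{lem:sandwich} gives
\[
 \E[v_{r+1}-v_r]\leq-\sigma^2\tr(H+\xi I)^{-1}-\xi\tau/2.
\]

In the other direction, completing the square shows that
\[
 y^\top Hy-2\ip gy\geq-g^\top(H+\xi\Pi)^{-1}g-\xi\|\Pi y\|^2.
\]
The matrix $(H+\xi\Pi)^{-1}-(H+\xi I)^{-1}$ is positive semidefinite, with rank at most $r$ and operator norm at most $1/\nu$. The lower bound of Lemma \ref{lem:sandwich} therefore gives
\[
 \E[v_{r+1}-v_r]\geq-\sigma^2\tr(H+\xi I)^{-1}-r\sigma^2/\nu-\xi\alpha.
\]

The trace terms cancel when we compare the two estimates. Using $r\sigma^2/\nu=Lb^2/r^2$ and $\xi=12L\tau$, we obtain
\[
 \tau\leq2\alpha+\frac{b^2}{6\tau r^2}.
\]
It follows that $\tau\leq2\alpha+b/r=O(b/r)$, and so $\nu+\xi=O(Lb/r)$. Each dimension of $\ker Z$ contributes $\sigma^2/(\nu+\xi)^2$ to $\tau$. Thus
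\[
 \dim\ker Z\leq\frac{\tau(\nu+\xi)^2}{\sigma^2}=O\Bigl(\frac{L^2b^3}{r^3\sigma^2}\Bigr)=O(r),
\]
and \eqref{eq:rank} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
Here $\eta\leq1/(6R)$. Since $\|Y^+\|_F^2\leq2b$, Lemma \ref{lem:rank} applies with $\Pi=I$ and bounds the rank. On the ball $\|X\|_*\leq b$, the choice $Y=0$ shows that $\Psi\leq0$. By \eqref{eq:G}, we also have $\Psi\geq-2\|G\|_F\sqrt{2b}\geq-6\eta Lb^2\geq-\varepsilon$. This bounds the error.
\end{proof}

\subsection{Removing the error}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We have $r\geq100\kappa k$ and $\eta\leq1/(100\kappa k)$. By restricted strong convexity, the set of matrices of rank at most $k$ that attain $\OPT_k$ is nonempty and compact. Let $X^*$ be one of least nuclear norm.

\emph{Choice of scales.} Define
\[
 \varphi(b):=\min\{l(X):\|X\|_*\leq\|X^*\|_*+b\},
\]
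and suppose for now that $\nabla l(X^*)\neq0$. The function $\OPT_k-\varphi(b)$ is concave, so it is continuous for $b>0$ and grows at most linearly. A rank one step from $X^*$ shows that it is at least $b\|\nabla l(X^*)\|_{\mathrm{op}}-Lb^2/2$. Hence there is a smallest $b>0$ with
\[
 \OPT_k-\varphi(b)=\mu b^2/k=:\Gamma.
\]
Set $B=\|X^*\|_*+b$. Both scales are unchanged by rotating $l$.

\emph{Mass outside the optimal subspaces.} Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the column and row spaces of $X^*$, and let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$. Its kernel has dimension at most $2k\leq r$. Let $(M,Y)$ solve problem $j\in\{r,r+1\}$, and put
\[
 X=M_{12},\qquad\Delta=X-X^*,\qquad u=\sqrt k\|\Delta\|_F,\qquad\delta=l(X)-\varphi(b).
\]
Applying \eqref{eq:nuclear} to $(I-\Pi)M(I-\Pi)$ gives
\[
 \tfrac12\tr((I-\Pi)M)\geq\|(I-\Pi_1)X(I-\Pi_2)\|_*\geq\|X^*\|_*-u.
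\]
Therefore $\frac12\tr(\Pi M)\leq b+u$. This bounds both $\frac12\|\Pi Y\|_F^2$ and $\|\Pi_1\Delta\Pi_2\|_*=\|\Pi_1X\Pi_2\|_*$. The matrix $\Delta-\Pi_1\Delta\Pi_2$ has rank at most $2k$ and Frobenius norm at most $\|\Delta\|_F$. We conclude that
\begin{equation}\label{eq:cone}
 \|\Pi Y\|_F^2\leq2(b+u),\qquad\|\Delta\|_*\leq b+\tfrac52u.
\end{equation}

The midpoint of $X$ and $X^*$ has nuclear norm at most $B$, so its loss is at least $\varphi(b)$. Apply Lemma \ref{lem:maurey} at the midpoint in the directions $\pm\Delta/2$, and add the two inequalities. By \eqref{eq:cone} and $s\geq100\kappa k$,
\begin{equation}\label{eq:midpoint}
 \delta+\Gamma\geq\frac\mu4\|\Delta\|_F^2-\frac Ls\|\Delta\|_*^2\geq\frac\mu k\Bigl(\frac{u^2}8-\frac{b^2}{50}\Bigr).
\end{equation}

\emph{Cost of the anchors.} Compare $(M,Y)$ with a feasible point of loss $\varphi(b)$ that has $Y=0$. This gives
\[
 \delta\leq2\ip{G_j}Y-\nu\|Y\|_F^2\leq\frac{\|(I-\Pi)G_j\|_F^2}\nu+2\|G_j\|_F\|\Pi Y\|_F.
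\]
Let $z=u/b$ and $W=\|(I-\Pi)G_j\|_F^2/(\nu\Gamma)$. By \eqref{eq:G}, \eqref{eq:cone} and $\eta Lb^2\leq\Gamma/100$,
\begin{equation}\label{eq:excess}
 \frac\delta\Gamma\leq W+0.06\sqrt{1+z},\qquad\E W\leq\frac{4kr\sigma^2}{\nu\Gamma}=\frac{4\kappa k^2}{r^2}\leq4\cdot10^{-4}.
\end{equation}
Now \eqref{eq:midpoint} gives $z^2/8\leq1.02+W+0.06\sqrt{1+z}$. Since $\sqrt{1+z}\leq2+z^2/16$, we obtain $z^2\leq10(1+W)$.

For $j=r+1$, this and \eqref{eq:cone} imply $\E\|\Pi Y\|_F^2\leq10b$, so Lemma \ref{lem:rank} bounds the rank with probability at least $19/20$. For $j=r$, we have $W\leq1/2$ with probability at least $0.999$. In that case $z\leq4$ for every solution, and \eqref{eq:excess} gives $\delta\leq\Gamma$. That is, $l(X)\leq\OPT_k$.

It remains to treat $\nabla l(X^*)=0$. Take $b=0$ and $B=\|X^*\|_*$, so that $\Psi$ is zero on its domain. The derivation of \eqref{eq:midpoint} still applies, now with $\delta=\Gamma=0$. It gives $u=0$, so $X^*$ is the only minimizer.
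\end{proof}

\section{Lower bounds for all convex regularizers}\label{sec:lower}

Fix any regularizer $\Psi$. Its nonempty sublevel sets $K_\rho=\{X:\Psi(X)\leq\rho\}$ are closed, convex and nested. Each point $X$ of the path minimizes $l$ over $K_{\Psi(X)}$. It thus suffices to study the minimizers of $l$ over these sets.

\subsection{Concentration along the path}

We state the main lemma in a form that covers both constructions. Let $\omega_\rho:\R^{d\times d}\to[0,\infty]$ be closed proper convex functions, indexed by an interval of real numbers and pointwise nonincreasing in $\rho$. Define
\[
 e_\rho(P):=\min_{T}\ \tfrac12\|T-P\|_F^2+\omega_\rho(T),
\]
and let $T_\rho(P)$ be the minimizer. We use two standard facts \cite{Mor65}: the map $T_\rho$ is $1$-Lipschitz, and $e_\rho$ is differentiable with $\nabla e_\rho(P)=P-T_\rho(P)$.

\begin{Lemma}\label{lem:lipschitz}
For $\rho\leq\rho'$, we have $\|T_\rho-T_{\rho'}\|_F^2\leq2(e_\rho-e_{\rho'})$. The functions $\sqrt{2e_\rho}$ and $\sqrt{2(e_\rho-e_{\rho'})}$ are $1$-Lipschitz in $P$.
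\end{Lemma}
\begin{proof}
The objective defining $e_{\rho'}$ is $1$-strongly convex, and its value at $T_\rho$ is at most $e_\rho$. This proves the inequality. It follows that both $f=e_\rho$ and $f=e_\rho-e_{\rho'}$ satisfy $\|\nabla f\|_F^2\leq2f$. Hence $\sqrt{2f+t}$ is $1$-Lipschitz for every $t>0$, and we let $t\to0$.
\end{proof}

\begin{Lemma}\label{lem:flat}
There is an absolute constant $c_1>0$ such that the following holds. Let $a\geq10^{-6}$ and $1\leq m\leq\min(c_1a^{2/3}d^{1/3},d/4)$. Let $U,V$ be independent uniformly random orthonormal $m$-frames in two fixed subspaces of $\R^d$ of the same dimension $n\geq d/2$, and let $P=UV^\top$. With probability at least $1-e^{-m}$, every $\rho$ with $e_\rho(P)\leq m$ and $\rank T_\rho(P)<m$ satisfies
\[
 \ip P{T_\rho(P)}-\tfrac14\|T_\rho(P)\|_F^2<a.
\]
\end{Lemma}
\begin{proof}
The left side is at most $\|P\|_F^2=m$, so assume $a\leq m$. Let $\zeta=a/(10m)$. Then $d\geq c_1^{-3}$ and $d\zeta^2\geq m/(100c_1^3)$. By Theorem \ref{thm:conc}, an $O(1)$-Lipschitz function of $(U,V)$ is within $\zeta$ of its mean, except with probability $2\exp(-\Omega(m/c_1^3))$. We will use this for $O(m^39^m)$ functions. For small enough $c_1$, the total failure probability is at most $e^{-m}$. Note that $P$ is an $O(1)$-Lipschitz function of $(U,V)$.

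\emph{Levels with a large mean value.} If some $\rho$ has $\E e_\rho>8m$, let $f$ be the infimum of $\sqrt{2e_\rho}$ over all such $\rho$. It is $1$-Lipschitz in $P$. Since $e_\rho$ is monotone in $\rho$, we have $\E f^2\geq16m$. The variance of $f$ is $O(1/d)\leq1$, so $\E f\geq\sqrt{15m}$. By concentration, $f>\sqrt{2m}$. None of these levels therefore has $e_\rho(P)\leq m$.

\emph{Discretizing the other levels.} Partition the remaining $\rho$ into classes $J$ according to the value of $\lfloor2\E e_\rho/\zeta^2\rfloor$. There are at most $16m/\zeta^2+1=O(m^3)$ classes. For each class, let
\[
 f_J:=\sup_{\rho,\rho'\in J}\sqrt{2|e_\rho-e_{\rho'}|}.
\]
Monotone convergence toward the two ends of $J$ gives $\E f_J^2\leq\zeta^2$. By Lemma \ref{lem:lipschitz}, $f_J$ is $1$-Lipschitz in $P$, so concentration gives $f_J\leq2\zeta$. Fix a representative $\rho_J$ of each class. Lemma \ref{lem:lipschitz} then shows that
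\begin{equation}\label{eq:class}
 \|T_\rho-T_{\rho_J}\|_F\leq2\zeta\qquad\text{for all }\rho\in J.
\end{equation}

\emph{Symmetry.} Let $\hat T_\rho$ be obtained from $T_\rho$ by replacing each singular value $s_i$ by $\min(s_i,1)$. This operation preserves rank. It is also $1$-Lipschitz, being the Euclidean projection onto the operator norm ball. Let $N_\rho=U^\top\hat T_\rho V$. For a unit vector $x\in\R^m$, the function $x^\top N_\rho x$ is $O(1)$-Lipschitz in $(U,V)$, because all three factors of $N_\rho$ have operator norm at most $1$.

For an orthogonal $m\times m$ matrix $O$, the pair $(UO,VO)$ has the same distribution as $(U,V)$ and gives the same $P$. Hence $t_J:=\E[x^\top N_{\rho_J}x]$ does not depend on $x$. Apply concentration to each $x$ in a $1/4$-net of the unit sphere of size at most $9^m$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $|x^\top N_{\rho_J}x-t_J|\leq2\zeta$ for all unit $x$. With \eqref{eq:class}, this gives
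\[
 |x^\top N_\rho x-t_J|\leq4\zeta\qquad\text{for all unit $x$ and all }\rho\in J.
\]

If $\rank T_\rho<m$, then $N_\rho$ is singular, so $t_J\leq4\zeta$. It follows that $\ip P{\hat T_\rho}=\tr N_\rho\leq8m\zeta<a$. Finally,
\[
 \ip P{T_\rho-\hat T_\rho}\leq\|T_\rho-\hat T_\rho\|_*=\sum_i\max(s_i-1,0)\leq\tfrac14\|T_\rho\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $a=k/4$ and $m=\lfloor c_1a^{2/3}d^{1/3}\rfloor$. For small enough $c$ we have $k\leq m\leq d/4$, so $l(0)-\OPT_k=k/2$. Let $\omega_\rho$ be $0$ on $K_\rho$ and $\infty$ elsewhere. A point $X$ of the path equals $T_\rho(P)$ for $\rho=\Psi(X)$. If it satisfies \eqref{eq:goal} with $\gamma=1/2$, then $e_\rho(P)\leq m/2$ and $\ip PX-\frac12\|X\|_F^2\geq a$. Lemma \ref{lem:flat} forces $\rank X\geq m$.

For the last assertion, let $k=\lfloor R/4\rfloor$ and use the rescaled loss $\frac L2\|X-\frac bkP\|_F^2$. It has a rank $k$ optimum of nuclear norm $b$, which improves on $0$ by $Lb^2/(2k)\geq2\varepsilon$. Any matrix that meets the error guarantee of Theorem \ref{thm:additive} therefore satisfies \eqref{eq:goal} with $\gamma=1/2$, and the first assertion applies.
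\end{proof}

\subsection{Dependence on the condition number}

We now hide a rank $k$ direction $S$ of low curvature next to $P$. The idea is that a convex set that reaches far along a random $S$ also reaches far along many rank $k$ pieces of $P$. Averaging over those pieces gives a better point than any low rank minimizer.

\begin{proof}[Proof of Theorem \ref{thm:lower-kappa}]
Set
\[
 \theta=\tfrac1{200},\qquad A=\tfrac12\theta^2\kappa k,\qquad a=A/4,\qquad m=\lfloor c_1a^{2/3}d^{1/3}\rfloor.
\]
Then $a\geq10^{-6}$. By taking $c$ small, we may assume that $m/(\kappa k)$ and $d/m$ exceed any given constant. Draw two independent uniformly random orthonormal $(m+k)$-frames. Let $P$ be the partial isometry formed from their first $m$ columns, and $S$ the one formed from their last $k$ columns. Write $X=wS+T$ with $\ip ST=0$, and define
\[
 q_S(X):=\frac{kw^2}{2\kappa}+\frac12\|T\|_F^2,\qquad Q:=P+\theta S,\qquad l(X):=q_S(X)-\ip QX.
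\]
This is a random rotation of a fixed quadratic with Hessian eigenvalues $1/\kappa$ and $1$. We have $l(0)=0$ and $\OPT_k\leq l(\theta\kappa S)=-A$. Call a level $\rho$ \emph{bad} if the minimizer $X$ of $l$ over $K_\rho$ has $l(X)\leq-A/2$ and $\rank X<m-k$. It suffices to show that a bad level exists with probability at most $1/4$.

\emph{Structure of a bad level.} Completing the square gives
\[
 l(X)=\frac k{2\kappa}(w-\theta\kappa)^2+\frac12\|T-P\|_F^2-A-\frac m2.
\]
Condition on $S$. For $T$ orthogonal to $S$, let
\[
 \omega_\rho(T):=\min\Bigl\{\frac k{2\kappa}(w-\theta\kappa)^2:wS+T\in K_\rho\Bigr\},
\]
and let $\omega_\rho(T)=\infty$ for all other $T$. These functions are closed, proper, convex and nonincreasing in $\rho$. At a bad level, the minimizer has $T=T_\rho(P)$ and $\rank T<m$, and $e_\rho(P)\leq A+m/2\leq m$. Apply Lemma \ref{lem:flat} with $n=d-k$. Except with probability $e^{-m}\leq1/20$, the minimizer at every bad level satisfies
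\[
 l(X)>\frac{kw^2}{2\kappa}-\theta kw+\frac14\|T\|_F^2-\frac A4.
\]
The first two terms sum to at least $-A$, so
\begin{equation}\label{eq:shallow}
 \min_{K_\rho}l>-2A.
\end{equation}
Since $l(X)\leq-A/2$ and $\ip SX=kw$, we also have
\begin{equation}\label{eq:caught}
 \theta\ip SX\geq A/4+q_S(X)/2.
\end{equation}

Say that level $\rho$ \emph{catches} a rank $k$ partial isometry $S$ if some $X\in K_\rho$ satisfies \eqref{eq:caught}. Since $\theta\ip SX\leq2\sqrt{Aq_S(X)}$, every such witness has
\begin{equation}\label{eq:witness}
 \ip SX\geq50A,\qquad q_S(X)\leq16A,\qquad\|X\|_F^2\leq32\kappa A.
\end{equation}
Call $\rho$ \emph{low} if it catches a random $S$ with probability at most $1/10$, and \emph{high} otherwise. The sets $K_\rho$ are nested, so the probability that some low level catches $S$ is at most $1/10$.

We show below that \eqref{eq:shallow} has probability at most $1/10$ for each fixed high level. These events are also nested, so their union has probability at most $1/10$. The probability of a bad level is then at most $\frac1{20}+\frac1{10}+\frac1{10}=\frac14$, as required.

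\emph{High levels.} Fix a high level $\rho$. Group the columns of the frames of $P$ to obtain $p=\lfloor m/k\rfloor\geq20\kappa$ mutually orthogonal pieces $P_1,\dots,P_p$, each distributed as $S$. The number $N$ of pieces that are caught has mean at least $p/10$. Thus $N\geq p/20\geq\kappa$ with probability at least $1/20$.

For each caught $P_i$, let $X_i=w_iP_i+T_i$, with $\ip{P_i}{T_i}=0$, be its witness of least norm. This is a function of $P_i$ alone. Given $P_i$, the matrix $Q-P_i$ is uniformly rotated within the complements of the column and row spaces of $P_i$. Since $\|Q\|_F^2=m+\theta^2k\leq2m$, we get
\[
 \E\bigl[\ip{Q-P_i}{X_i}^2\mid P_i\bigr]\leq\frac{\|Q\|_F^2\|X_i\|_F^2}{(d-k)^2}=O(m\kappa A/d^2).
\]
By Markov's inequality and a union bound, all caught pieces have $|\ip{Q-P_i}{X_i}|\leq A$, except with probability $O(pm\kappa/(Ad^2))=O(m^2/d^2)\leq1/40$.

With probability at least $1/40$, both this event and $N\geq\kappa$ hold. Let $\bar X\in K_\rho$ be the average of the $N$ witnesses. By \eqref{eq:witness}, $\ip Q{\bar X}\geq49A$. By the orthogonality of the pieces,
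\[
 \frac12\|\bar X\|_F^2\leq\Bigl\|\frac1N\sum_iw_iP_i\Bigr\|_F^2+\Bigl\|\frac1N\sum_iT_i\Bigr\|_F^2\leq\frac1N\sum_i\Bigl(\frac{kw_i^2}\kappa+\|T_i\|_F^2\Bigr)\leq32A.
\]
Hence $\dist(Q,K_\rho)^2\leq\|Q\|_F^2-34A$ with probability at least $1/40$.

The distance $\dist(Q,K_\rho)$ is an $O(1)$-Lipschitz function of the frames, and
\[
 \sqrt{\|Q\|_F^2-4A}-\sqrt{\|Q\|_F^2-34A}\geq10A/\sqrt m.
\]
Since $dA^2/m$ exceeds any given constant, Theorem \ref{thm:conc} shows that $\dist(Q,K_\rho)^2\leq\|Q\|_F^2-4A$ with probability at least $9/10$. Finally, $l(X)\leq\frac12\|X-Q\|_F^2-\frac12\|Q\|_F^2$ for every $X$. On this event we therefore have $\min_{K_\rho}l\leq-2A$, and \eqref{eq:shallow} fails.
\end{proof}

\end{document}
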